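# How many leaders does it take to mislead a crowd?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Livan and Marsili, agents on a $c$-regular network repeatedly add their neighbors' log-likelihood ratios to their own, and $k$ uninformed leaders are joined in a clique. For large cliques, updating one agent at a time performs much worse than updating everyone at once. We ask for the smallest clique that prevents an arbitrarily large society from learning, and find the opposite ranking. On good expanders that are tree-like around the leaders, including random regular graphs of degree $c\ge15$, the threshold is $k=c$ for parallel updates. For random sequential updates, the society learns if $k<c/\log2-1$ and fails if $k>c/\log2+1$. For every intermediate update fraction we decide all but at most four values of $k$. Between the two thresholds the sequential error decays polynomially in the population size, and we determine the exponent in the limit of large $c$. Finally, on any connected regular network of fixed degree, a clique of diverging size permits learning exactly when the expected number of leaders updating per step diverges.

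> *Nothing appears more surprising to those, who consider human affairs with a philosophical eye, than the easiness with which the many are governed by the few.*
>
> (D. Hume, *Of the First Principles of Government*)

## I. Introduction

A large population can turn many weak signals into a reliable verdict, provided that no small group keeps a fixed share of the influence [1,2]. One way for a group to gain influence is to talk to itself, since listeners tend to count repeated information as new [3].

Livan and Marsili [4] studied this effect by planting a clique of $k$ uninformed leaders in a $c$-regular network of $N$ agents. Working mainly with $k\gg c$, they made two observations. Shrinking the clique makes the society worse at learning, although removing it restores learning. And in simulations, sequential updating is far worse than parallel updating.

The first observation suggests a smallest harmful clique. The second suggests that this clique should be smaller when agents update one at a time. We show that it is larger.

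The reason is a competition between growth rates. A leader who updates alone absorbs the beliefs of all the others, which roughly doubles the clique's total. Over $N$ sequential steps the clique therefore gains a factor of about $2^k$, while a belief spread over the crowd gains $e^c$. In a parallel step the corresponding factors are about $k$ and $c$.

Earlier rigorous work on asynchronous learning concerns other rules. For DeGroot averaging on an undirected graph, Elboim, Peres and Peretz [5] bound the variance that random timing adds to the consensus by the maximum degree divided by the number of edges. For asynchronous majority dynamics, expansion helps on sparse graphs, while dense graphs suffer cascades [6,7].

The parallel case of our question is an instance of eigenvector localization, analyzed for hubs by Martin, Zhang and Newman [8], who also point to cliques as a cause. The effect of multiplicative noise on condensation has been studied in hub and mean-field growth models [9,10]. Here the noise comes from the schedule, and it also acts on the sparse network around the clique. We control it with the second-moment method for linear systems [11,12] and with fractional moments, which play the same role as in Kesten's theory of random recursions [13].

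Our conclusions are the following.

*i) Asynchrony protects against small cliques.* Consider good expanders that are tree-like near the leaders, such as random regular graphs with $c\ge15$. Parallel dynamics fails from $k=c$ on, whereas sequential dynamics still learns for all $k<c/\log2-1$. Theorem 1 locates the threshold for every update fraction, up to four values of $k$. Theorem 2 gives the error exponent between the two thresholds as $c\to\infty$.

*ii) For growing cliques there is no positive critical update fraction.* If $c$ is fixed and $k\to\infty$, the society learns exactly when $k\Phi\to\infty$, where $\Phi$ is the fraction of agents updating per step (Theorem 3). The transition seen numerically in [4] thus takes place on the scale $\Phi\sim1/k$.

For example, on a random regular graph of degree $20$:

| Number of leaders | Parallel | Sequential |
|---|---|---|
| $k\le19$ | learns | learns |
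| $20\le k\le27$ | fails | learns |
| fixed $k\ge30$ | fails | fails |
| $k\to\infty$ | learns | fails |

Section II sets up the model. Section III treats parallel dynamics, Section IV treats general dynamics, and Section V concludes. Three technical arguments are given in the appendices.

## II. The model

### A. Network

Let $G_0$ be a connected $c$-regular graph on $N$ vertices, with $c\ge3$ fixed and adjacency matrix $A_0$. Let $H$ be a set of $k\ge2$ pairwise non-adjacent vertices, the leaders. Joining all pairs of leaders gives a graph with adjacency matrix $A$.

We let $N\to\infty$. Except in Section IV.F, $k$ is fixed and we use the following hypotheses.

**(T)** For each $\ell$, once $N$ is large, the balls of radius $\ell$ in $G_0$ around the leaders are disjoint trees.

**(E)** All eigenvalues of $A_0$ except the top one lie in $[-\lambda,\lambda]$, for a constant $\lambda$ with $2\sqrt{c-1}\le\lambda<c/2$.

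Hypothesis (E) requires $c\ge15$. By Friedman's theorem [14], the nontrivial eigenvalues of a random $c$-regular graph are at most $2\sqrt{c-1}+o(1)$ in modulus, with probability tending to one. So for every $c\ge15$, a random regular graph with randomly placed leaders satisfies both hypotheses with high probability.

### B. Signals and updates

Take the true state to be $+1$. Each agent $i\notin H$ receives an independent signal $s_i=\pm1$, correct with fixed probability $p\in(1/2,1)$. Up to a common factor, the initial log-likelihood ratios are $\theta_i(0)=s_i$ outside $H$ and $\theta_i(0)=0$ on $H$.

At each step, an independent uniformly random set of $m$ agents add their neighbors' values to their own. If $\xi_t$ is the indicator vector of this set, then
$$\theta(t)=M_t\theta(t-1),\qquad M_t=I+\operatorname{diag}(\xi_t)A .$$
Put $\Phi=m/N$, where $m$ may depend on $N$. *Parallel* dynamics is $m=N$, and *sequential* dynamics is $m=1$.

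Let $\mathrm{err}_N$ be the probability that the $\theta_i(t)$ are not all eventually positive. The society is *wise* if $\mathrm{err}_N\to0$, and *captured* if $\liminf\mathrm{err}_N>0$. All our lower bounds on $\mathrm{err}_N$ also hold for the probability of a unanimous wrong verdict.

We write $v(S)=\sum_{i\in S}v_i$, $|v|$ for the $\ell^1$ norm and $\|v\|$ for the Euclidean norm. Vector inequalities are entrywise, and logarithms are natural. Set $\rho=1+c\Phi$, and let $B_n$ be the number of agents who update in one step among $n$ given ones. Positive constants $C,\epsilon,\delta$ may change from line to line, but never depend on $N$ or $m$.

### C. Influence

The role of the Perron eigenvector is played by a random vector.

**Lemma 1.** *Almost surely, the cones $M_1\cdots M_t\mathbb R_+^N$ shrink to the ray through a positive probability vector $U$. If*
$$Z=\sum_{j\notin H}(A_0U)_j\,s_j$$
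*is nonzero, then every $\theta_i(t)$ eventually has the sign of $Z$.*

*Proof.* By Birkhoff's theorem [15], nonnegative matrices with positive diagonal do not expand Hilbert's projective metric. A strictly positive matrix contracts it by a factor less than one and has an image of finite diameter. By connectedness, some finite sequence of updates has a strictly positive product, and this sequence occurs infinitely often. This proves the first claim.

The same argument applies to the cones $M_1^{T}\cdots M_t^{T}\mathbb R_+^N$. Since $M^TA=AM$, their limit is the ray through $AU$. Finally, $\theta_i(t)=(M_1^T\cdots M_t^Te_i)\cdot\theta(0)$ and $AU\cdot\theta(0)=Z$. ∎

Since $U$ is independent of the signals, Chebyshev's inequality gives
$$P(Z\le0\mid U)\le\frac{c^2\|U\|^2}{(2p-1)^2\,[(A_0U)(H^c)]^2}.\tag{1}$$

Let $H_\ell$ be the set of vertices within distance $\ell$ of $H$. Under (T), for large $N$, every vertex has at least $c-1$ neighbors outside $H$, so $(A_0U)(H^c)\ge c-1$. Moreover, if $U(H_\ell)\ge3/4$ and all signals in $H_{\ell+1}$ are wrong, then $Z\le-\frac34(c-1)+\frac c4<0$. Hence
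$$(1-p)^{|H_{\ell+1}|}\,P\big(U(H_\ell)\ge\tfrac34\big)\le\mathrm{err}_N\le C\,E\|U\|^2 .\tag{2}$$

We study $U$ through the process $u_t=M_t\cdots M_1u$, started from a probability vector $u$. If $u$ is an independent copy of $U$, then $u_t/|u_t|$ has the law of $U$. We call this the *stationary start*. From it,
$$E\log|u_t|=t\gamma,\qquad \gamma:=E\log(1+\xi\cdot AU),$$
where $\xi$ is independent of $U$.

Let $u^0_t$ be the process with the same start and schedule, but with $A_0$ in place of $A$. Then
$$\Delta_t:=u_t-u_t^0\ge0,\qquad |u_t^0|\ge1,\qquad E|u_t^0|=\rho^t .$$

### D. A criterion for capture

**Lemma 2.** *Assume (T). If $\gamma\ge\log\rho+\epsilon\Phi$ for all large $N$, the society is captured.*

*Proof.* Use the stationary start, and take $t=\lceil T/\Phi\rceil$ with $\epsilon T=1+\log8$. By Jensen's inequality, $L=\log(|u_t|/|u_t^0|)\ge0$ has mean at least $1+\log8$. Also $EL^2\le2E|u_t|\le2e^{(c+k)(T+1)}$. Cauchy–Schwarz then gives $P(L\ge\log8)\ge\delta$.

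Next,
$$E\Delta_t=\sum_j\binom tj\Phi^j(A^j-A_0^j)\,Eu .$$
The $j$th term counts walks that use a clique edge, so it is supported on $H_j$. Therefore
$$E\Delta_t(H_\ell^c)\le\sum_{j>\ell}\frac{[(c+k)(T+1)]^j}{j!},$$
which is less than $\delta/16$ for a suitable fixed $\ell$. With probability at least $\delta/2$, we thus have $u_t(H_\ell^c)\le|u_t|/8+1/8\le|u_t|/4$. Now apply (2). ∎

## III. Parallel dynamics

When $m=N$, the vector $U$ is the Perron eigenvector of $A$, and $\gamma=\log(1+\lambda_{\max}(A))$. The usual localization calculation gives our benchmark.

**Proposition 1.** *Assume (T) and $m=N$. If $k\ge c$, the society is captured. If $k<c$ and (E) holds, it is wise.*

*Proof.* Near $H$, the network converges to a clique with a $c$-regular tree rooted at each of its vertices. On this infinite graph, the function $h=(c-1)^{-\operatorname{dist}(\cdot,H)}$ is square summable and satisfies
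$$Ah=ch\ \text{ off }H,\qquad Ah=\Big(k+\frac1{c-1}\Big)h\ \text{ on }H .$$
If $k\ge c$, its Rayleigh quotient exceeds $c$, and so does that of some finite truncation. Hence $\liminf\lambda_{\max}(A)>c$, and Lemma 2 applies. The case $k<c$ is part of Theorem 1(a) below. ∎

## IV. General dynamics

### A. The threshold

Suppose that $\Phi\to\varphi\in[0,1]$. Define the *effective degree* $d_\varphi(n)$ by
$$\log\big(1+\varphi\,d_\varphi(n)\big)=E\log\big(1+\operatorname{Bin}(n,\varphi)\big)$$
for $\varphi>0$, and by continuity at $\varphi=0$. It is strictly increasing in $n$, with
$$d_1(n)=n,\qquad d_0(n)=n\log2 .$$

**Theorem 1.** *Fix $c$ and $k$, assume (T) and (E), and let $\Phi\to\varphi$.*

*(a) If $k<c$, the society is wise.*

*(b) It is wise if $d_\varphi(k+2)<c$, and captured if $d_\varphi(k-1)>c$.*

*(c) If $\varphi=0$, in particular under sequential dynamics, it is wise for $k<c/\log2-1$ and captured for $k>c/\log2+1$.*

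*In each wise case, $\mathrm{err}_N\le CN^{-\delta}$. The capture statements do not need (E) and hold for all $c\ge3$.*

Wisdom is the harder direction. For $k\ge c$, the mean matrix $I+\Phi A$ has the same localized Perron vector as parallel dynamics. The clique therefore wins in expectation, and we must show that it loses in a typical run.

### B. Two one-step inequalities

**Lemma 3.** *Let $f(x)=\log x$, or $f(x)=x^\alpha$ with $0<\alpha<1$.*

*(i) We have $\gamma\ge E\log(1+B_{k-1})$.*

*(ii) Let $H^+\supseteq H$ have $n$ elements, and put $\beta=E[\xi_if'(1+\xi(H^+))]\in(0,\Phi]$ for $i\in H^+$. Then for every vector $v\ge0$,*
$$Ef(1+\xi\cdot v)\le Ef(1+B_n)+\beta\,\big[v(H)+2v(H^c)-n\big].\tag{3}$$

*Proof.* (i) Keeping only the clique edges,
$$(Mu)(H)\ge\sum_{j\in H}u_j\big(1+\xi(H\setminus\{j\})\big).\tag{4}$$
By concavity, $\log u_t(H)$ gains at least $E\log(1+B_{k-1})$ per step in conditional mean. From the stationary start, the nonnegative variables $t^{-1}E[\log|u_t|\mid u]$ have mean $\gamma$, and their lower limit is at least $E\log(1+B_{k-1})$. Apply Fatou's lemma.

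(ii) Put $B=\xi(H^+)$. Concavity gives
$$f(1+\xi\cdot v)\le f(1+B)+f'(1+B)(\xi\cdot v-B),$$
and $E[Bf'(1+B)]=n\beta$. It remains to show that $E[\xi_jf'(1+B)]\le2\beta$ for $j\notin H^+$. Take $i\in H^+$ and let $B'=B-\xi_i+\xi_j$. Since $1+B'\le2(1+B)$, we have $f'(1+B)\le2f'(1+B')$. By exchangeability, $(\xi_j,B')$ has the law of $(\xi_i,B)$. ∎

### C. A criterion for wisdom

We need a weight that measures the mass near the clique, and an estimate for the society without the clique. These are proved in Appendices A and B.

**Lemma 4.** *Assume (T) and (E). Let $\mu\in(\lambda,c)$, let $r$ be the smaller root of $1/r+(c-1)r=\mu$, and let $a>k-1+cr$. Put*
$$\eta=N^{-\sigma},\qquad\sigma=\frac{\log(\mu/\lambda)}{\log(c/\lambda)}\in(0,1).$$
*For large $N$ there is a vector $h$ with $1_H+\eta\le h\le C$ such that*
$$Ah\le ah+C\eta\ \text{ on }H,\qquad Ah\le\mu h+C\eta\ \text{ off }H .$$

**Lemma 5.** *Assume (E). Let $T\ge1$, $t=\lceil T/\Phi\rceil$ and $W=|u_t^0|/\rho^t$. For $N\ge N_0(T)$, every probability vector $u$ and $0<x\le1/2$,*
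$$\rho^{-2t}E\|u_t^0\|^2\le Ce^{-\epsilon T}\|u\|^2+\frac CN,\qquad P(W<x)\le C\Big(\|u\|^2+\frac TN\Big)x^\delta .$$
*The constants do not depend on $T$.*

The next lemma says that it suffices for one fractional moment of the local mass to grow more slowly than the crowd.

**Lemma 6.** *In the setting of Lemma 4, let $h/2\le g\le h$. Suppose that for some fixed $\alpha\in(0,1)$, all large $N$ and all $u\ge0$,*
$$E(g\cdot Mu)^\alpha\le(1-\epsilon\Phi)\rho^\alpha(g\cdot u)^\alpha+C\Phi(\eta|u|)^\alpha .\tag{5}$$
*Then, for large $N$, $\mathrm{err}_N\le C\eta^\alpha$ and $P(\|U\|^2\le C\eta)\ge1/2$.*

*Proof.* Start from a probability vector $u$, and put $Y=g\cdot u$ and $R=\|u\|^2$. Note that $1/(2N)\le Y\le C$ and $R\ge1/N$. Let $Y',R'$ be the same quantities for $u_t/|u_t|$, where $t=\lceil T/\Phi\rceil$. Put $b=\min(\alpha/2,\delta/4)$, with $\delta$ from Lemma 5.

We claim that for a large fixed $T$ and all large $N$,
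$$EY'^{\,b}\le\tfrac12Y^b+C_T\eta^b,\tag{6}$$
$$EY'^{\,\alpha}\le(\tfrac12+C_TR)\,Y^\alpha+C_T\eta^\alpha,\tag{7}$$
$$ER'\le\tfrac12R+C_TY.\tag{8}$$

For $s\le t$ we have $E|u_s|\le C_T$. Since $Ag\le Cg$, we also have $E\,g\cdot u_s\le C_TY$. Iterating (5) gives
$$\rho^{-\alpha t}E(g\cdot u_t)^\alpha\le e^{-\epsilon T}Y^\alpha+C_T\eta^\alpha .\tag{9}$$
Throughout, we use $|u_t|\ge\rho^tW\ge1$.

*Proof of (6).* Lemma 5 gives $EW^{-2b}\le C$. By Cauchy–Schwarz, Jensen and (9),
$$EY'^{\,b}\le C\big(e^{-\epsilon T}Y^\alpha+C_T\eta^\alpha\big)^{b/\alpha},$$
which implies (6) for large $T$.

*Proof of (7).* Split according to whether $W\ge1/2$, and use Hölder's inequality on the other part:
$$EY'^{\,\alpha}\le2\rho^{-\alpha t}E(g\cdot u_t)^\alpha+(E\,g\cdot u_t)^\alpha\,P(W<\tfrac12)^{1-\alpha}.$$
The last term is at most $C_TY^\alpha R^{1-\alpha}\le(\frac14+C'_TR)Y^\alpha$. Now use (9).

*Proof of (8).* We have $R'\le2\|u_t^0\|^2/|u_t^0|^2+2|\Delta_t|$. Telescoping $(I+\Phi A)^t-(I+\Phi A_0)^t$ yields
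$$E|\Delta_t|=\Phi(k-1)\sum_{s<t}\rho^{t-1-s}Eu_s(H)\le C_TY .$$
Splitting according to whether $W\ge x$, Lemma 5 gives
$$E\frac{\|u_t^0\|^2}{|u_t^0|^2}\le C\big(x^{-2}e^{-\epsilon T}+x^\delta\big)R+\frac{C_{T,x}}N .$$
Choose $x$ small and then $T$ large, and use $1/N\le2Y$.

*Combining the estimates.* Fix $T$. For $\zeta\in(0,1)$, let $V=\min(Y^\alpha,\zeta^{\alpha-b}Y^b)$, and define $V'$ from $Y'$ in the same way. Apply (7) if $Y\le\zeta$ and (6) if $Y>\zeta$. For $N\ge N_0(\zeta)$, both cases give
$$EV'\le\tfrac34V+C\zeta^\alpha R+C\eta^\alpha,$$
with $C$ independent of $\zeta$.

Now average over the stationary start. We get $EV\le C\zeta^\alpha ER+C\eta^\alpha$, and (8) gives $ER\le C\,EY$. Since $Y\le C\zeta^{b-\alpha}V$,
$$ER\le C\zeta^{b}\,ER+C\zeta^{b-\alpha}\eta^\alpha .$$
A small fixed $\zeta$ gives $E\|U\|^2\le C\eta^\alpha$, and (2) bounds $\mathrm{err}_N$.

Finally, (6) gives $EY^b\le C\eta^b$ in stationarity. By (8) and Jensen, $ER^b\le2^{-b}ER^b+C\,EY^b$. Hence $ER^b\le C\eta^b$, and Markov's inequality gives the last claim. ∎

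### D. Proof of Theorem 1

For fixed $n$, the variable $B_n$ converges in law to $\operatorname{Bin}(n,\varphi)$, with $EB_n=n\Phi$ and $EB_n(B_n-1)\le n^2\Phi^2$. Hence
$$D_n(\alpha)=\lim_{N\to\infty}\Phi^{-1}\big[E(1+B_n)^\alpha-\rho^\alpha\big]$$
exists, is smooth in $\alpha$, and vanishes at $\alpha=0$. When $\varphi=0$, it equals $n(2^\alpha-1)-c\alpha$. In all cases,
$$D_n'(0)=\lim_{N\to\infty}\Phi^{-1}\big[E\log(1+B_n)-\log\rho\big]$$
has the sign of $d_\varphi(n)-c$. The capture statements now follow from Lemmas 2 and 3(i).

*Part (a).* As $\mu\uparrow c$, we have $r\to1/(c-1)$, so $k-1+cr\to k+1/(c-1)<c$. We may therefore take $a=\mu<c$ in Lemma 4. Then
$$E\,h\cdot Mu\le(1+\mu\Phi)\,h\cdot u+C\Phi\eta|u| .$$
Since $h\cdot u\ge\eta|u|$, concavity of the square root gives (5) with $g=h$ and $\alpha=1/2$. Lemma 6 applies.

*Wisdom in (b) and (c).* By (a), we may assume $k\ge c$. Choose the parameters as follows.

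- For (b), take $n=k+2$ and $\mu=c/2+1$. At $x=3/c$ we have $1/x+(c-1)x<c/3+3\le\mu$, so $cr<3$.
- For (c), take $n=\lfloor c/\log2\rfloor\ge\max(k+1,c+4)$ and $\mu=c/2+2$. Testing $x=2/c$ in the same way gives $cr<2$.

Both choices use $c\ge15$. In both cases,
$$k-1+cr<n,\qquad2\mu\le n,\qquad d_\varphi(n)<c .$$

Apply Lemma 4 with $a=n$. Set $g=h$ on $H$ and $g=h/2$ elsewhere, so that $Ah\le ng+C\eta$. For $u\ne0$, write
$$g\cdot Mu=(g\cdot u)(1+\xi\cdot v),\qquad v_i=\frac{g_i(Au)_i}{g\cdot u}.$$
The factor $1/2$ in $g$ cancels the factor $2$ in (3):
$$v(H)+2v(H^c)=\frac{Ah\cdot u}{g\cdot u}\le n+\frac{C\eta|u|}{g\cdot u}.$$
Using (3) and $g\cdot u\ge\eta|u|/2$, we obtain
$$E(g\cdot Mu)^\alpha\le E(1+B_n)^\alpha\,(g\cdot u)^\alpha+C\Phi(\eta|u|)^\alpha .$$
Thus (5) holds for every $\alpha\in(0,1)$ with $D_n(\alpha)<0$. Such an $\alpha$ exists because $D_n'(0)<0$, and Lemma 6 completes the proof. ∎

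### E. The error between the two thresholds

In the intermediate range, the clique can still take over during a rare burst of activity. The cost of such a burst determines the error probability.

**Theorem 2.** *Fix $\kappa\in(1,1/\log2)$, and let $\alpha_\kappa\in(0,1)$ be the solution of*
$$\kappa(2^\alpha-1)=\alpha .$$
*For every $\delta>0$, the following holds once $c$ is large enough. Let $k=\lfloor\kappa c\rfloor$, and assume (T) and (E) with $\lambda=3\sqrt c$. Then under sequential dynamics, for all large $N$,*
$$N^{-\alpha_\kappa-\delta}\le\mathrm{err}_N\le N^{-\alpha_\kappa+\delta}.$$

*Proof.* The function $(2^\alpha-1)/\alpha$ increases from $\log2$ to $1$ on $(0,1)$, so $\alpha_\kappa$ is well defined. Fix $\alpha\in(0,\alpha_\kappa)$. For large $c$ we have $D_{k+2}(\alpha)<0$, so the proof of Theorem 1(b) gives $\mathrm{err}_N\le CN^{-\sigma\alpha}$. With $\mu=c/2+1$ and $\lambda=3\sqrt c$, we have $\sigma\to1$ as $c\to\infty$. This proves the upper bound. The lower bound is proved in Appendix C. ∎

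The exponent $\alpha_\kappa$ falls continuously from $1$ at the parallel threshold to $0$ at the sequential one.

### F. Growing cliques

We now turn to the regime simulated in [4]. Neither (T) nor (E) is needed.

**Theorem 3.** *Fix $c\ge3$. Let $G_0$ be any connected $c$-regular graph, and let $H$ be any set of $k\to\infty$ pairwise non-adjacent vertices. The society is wise if $k\Phi\to\infty$, and captured if $k\Phi$ is bounded. Under sequential dynamics,*
$$\mathrm{err}_N\longrightarrow P\Big(\sum_{j\ge1}2^{-j}S_j<0\Big),$$
*where the $S_j$ are independent sums of $c$ independent signals.*

*Proof.* We first show that $U$ concentrates on $H$. Apply (3) with $f=\log$, $n=k$ and $v=AU$. Here $v(H)+2v(H^c)\le(k-1)U(H)+2c$, so Lemma 3 gives
$$E\log(1+B_{k-1})\le\gamma\le E\log(1+B_k)+\beta\big[(k-1)EU(H)+2c-k\big].$$
For $B=\xi(H)$ and $i\in H$, we have $\log(1+B)-\log(1+B-\xi_i)\le2\xi_i/(1+B)$. The two logarithmic means therefore differ by at most $2\beta$. Dividing by $\beta$ yields, for every $m$,
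$$EU(H^c)\le\frac{2c+1}{k-1}.\tag{10}$$

*Suppose that $k\Phi\to\infty$.* Take $M$ independent of $U$. Every entry of $MU$ is at most $1$. By (4), $|MU|\ge\xi(H)U(H)$. This diverges in probability, by (10) and because $\xi(H)$ has mean $k\Phi$ and variance at most $k\Phi$. By stationarity, $\|U\|^2\le\max_iU_i\to0$ in probability. Since $(A_0U)(H^c)\ge cU(H)$, wisdom follows from (1) and (10).

*Suppose that $k\Phi$ is bounded.* Let $\tau$ be the first step at which a leader updates, and let $K$ be the set of leaders who update then. Since $P(B_k\ge1)\ge1-(1-\Phi)^k\ge\epsilon k\Phi$, we have $\Phi E\tau\to0$ and $E|K|\le C$. Moreover,
$$U\propto M_1\cdots M_\tau U',$$
where $U'$ is a copy of $U$ that is independent of the schedule up to time $\tau$.

For $i\in K$, we have $0\le1-(AU')_i\le U'(H^c)+U'_i$. Given its size, $K$ is uniform in $H$. So by (10), the leaders' updates at step $\tau$ add $1_K+o(1)$ to $U'$. Here and below, errors are in $\ell^1$ and in probability.

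Given $\tau$ and $K$, the steps are independent, and each non-leader updates with probability at most $m/(N-k)\le2\Phi$. In conditional mean, these updates increase the mass by a fraction at most $2c\Phi$ per step. Their total contribution is therefore $o(1)$, and
$$U=\frac{1_K+U'}{1+|K|}+o(1).\tag{11}$$

Iterate (11), obtaining independent sets $K_1,K_2,\dots$. The first two carry mass at least $3/4-o(1)$. With probability bounded below, all signals adjacent to them are wrong, and then $Z\le-c/2+o(1)$. So the society is captured.

*Suppose that $m=1$.* Each $K_j$ is now a single uniformly chosen leader, with weight $2^{-j}$. Any fixed number of these leaders have disjoint neighborhoods in $G_0$, with probability tending to one. Hence $Z$ converges in law to $\sum_j2^{-j}S_j$. By Lévy's theorem [16], a convergent series of independent discrete variables has no atoms if the product of their largest point masses is zero. The limit therefore has no atom at $0$, and Lemma 1 gives the formula. ∎

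This explains why the sequential simulations of [4] show no dependence on $N$. The contacts of the first leader to listen supply half the verdict, those of the second supply a quarter, and so on.

## V. Conclusions

Neither schedule is uniformly better. On the expanders considered here, sequential updating raises the size of the smallest harmful clique by a factor tending to $1/\log2\approx1.44$ as $c$ grows. For cliques of diverging size the ranking reverses, because learning then requires many leaders to listen at the same moment.

For fixed cliques, three questions remain open. Theorem 1 leaves at most four values of $k$ undecided, and two in the sequential case. Its wisdom statements do not cover degrees $3\le c\le14$, where (E) cannot hold. And the error exponent is determined only in the limit of large degree.

## Appendix A: Proof of Lemma 4

Let $J=\lceil\log(2N)/\log(c/\lambda)\rceil$. By (E),
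$$\big|(A_0^j)_{xy}-c^j/N\big|\le\lambda^j .\tag{12}$$
In particular, $(A_0^j)_{xy}\le C\lambda^j$ for $j\le J$. Put
$$h^\circ=\sum_{0\le j<J}\mu^{-j}A_0^j1_H .$$
Then $1_H\le h^\circ\le C$, and
$$A_0h^\circ=\mu(h^\circ-1_H)+\mu^{1-J}A_0^J1_H .$$
The last term is at most $C(\lambda/\mu)^J\le C\eta$.

For $i\in H$, hypothesis (T) and dominated convergence show that $h_i^\circ$ tends to $h_\infty=\mu(\mu-A_{\rm tree})^{-1}_{oo}$, computed at the root $o$ of the $c$-regular tree. The square-summable function $r^{\operatorname{dist}(o,\cdot)}$ is mapped by $\mu-A_{\rm tree}$ to $(\mu-cr)e_o$. Thus $h_\infty=\mu/(\mu-cr)$, and
$$\frac{(Ah^\circ)_i}{h^\circ_i}\longrightarrow k-1+\frac{\mu(h_\infty-1)}{h_\infty}=k-1+cr<a .$$
Off $H$ we have $Ah^\circ=A_0h^\circ$. So $h=h^\circ+\eta$ has all the required properties. ∎

## Appendix B: Proof of Lemma 5

Put $w_s=A_0u_s^0$, $W_s=|u_s^0|/\rho^s$ and $q_s=\rho^{-2s}E\|w_s\|^2$. Then $W_s$ is a martingale, and
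$$w_{s+1}=w_s+A_0\operatorname{diag}(\xi_{s+1})w_s,\qquad|u^0_{s+1}|=|u^0_s|+\xi_{s+1}\cdot w_s .$$

Distinct coordinates of $\xi$ have nonpositive covariance, while $A_0^2$ has nonnegative entries and diagonal $c$. Therefore
$$E\big[\|w_{s+1}\|^2\mid w_s\big]\le\big[(1+\Phi\lambda)^2+\Phi c\big]\|w_s\|^2+(\rho^2-1)\frac{|w_s|^2}N .$$
The coefficient of $\|w_s\|^2$ is at most $\rho^2-(c-2\lambda)\Phi$. This is where $\lambda<c/2$ is needed. It follows that
$$q_{s+1}\le(1-\epsilon\Phi)q_s+\frac{C\Phi}NEW_s^2,\qquad EW_{s+1}^2\le EW_s^2+\Phi q_s .$$

Write $S=EW_t^2$, and note that $q_0\le c^2\|u\|^2$. For $s\le t$,
$$q_s\le e^{-\epsilon\Phi s}q_0+\frac{CS}N,\qquad S-1\le Cq_0+\frac{CTS}N .$$
For $N\ge N_0(T)$, this gives $S\le C$ and $S-1\le C(\|u\|^2+T/N)$. Nonnegativity gives $\|w_t\|^2\ge c\|u_t^0\|^2$, so the first claim follows.

For the second claim, let $\tau$ be the first time that $W_s<1/2$. The variable $W_{\tau\wedge t}$ has mean $1$ and variance at most $S-1$. By Cantelli's inequality,
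$$P(\tau\le t)\le\frac{S-1}{S-3/4}\le\min\{4(S-1),\,1-\epsilon\},$$
where $\epsilon$ is uniform in the starting vector.

Since $|u_s^0|$ never decreases, $W_\tau\ge1/(2+2c)$. Restart from the normalized state at time $\tau$, and repeat. To end below $\frac12(2+2c)^{-j}$, the martingale must make at least $j+1$ such drops. By the strong Markov property,
$$P\big(W_t<\tfrac12(2+2c)^{-j}\big)\le4(S-1)(1-\epsilon)^j\qquad(j\ge0),$$
which proves the claim. ∎

## Appendix C: The lower bound in Theorem 2

Fix $\alpha\in(\alpha_\kappa,1)$. Take $c$ so large that the proof of the upper bound applies and
$$2\epsilon_0:=(k-1)(2^\alpha-1)-c\alpha>0 .$$
Put $w=AU$. Then $w_j\le1$, $c\le|w|\le3c$ and $w(H^c)\le c$. An update of agent $j$ sends $U$ to $U^j=(U+w_je_j)/(1+w_j)$. By stationarity, for every bounded $F$,
$$\sum_jE\big[F(U^j)-F(U)\big]=0 .\tag{13}$$

*Step 1: a lower bound on $EU(H)^\alpha$.* Let $\psi_i=Ew_i^\alpha$, and take $F(U)=(AU)_i^\alpha$. If $j$ is a neighbor of $i$ in $G_0$, then $F(U^j)\ge w_j^\alpha/2$. For all other $j$, we have $F(U^j)\ge(1-w_j)F(U)$. Hence (13) gives $\psi\ge A_0\psi/(8c)$.

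By (12), every entry of $(A_0/c)^J$ is at least $1/(2N)$. Iterating $J$ times,
$$\psi_i\ge8^{-J}\frac{|\psi|}{2N}.$$
Hölder's inequality gives $\sum_jw_j^\alpha\ge|w|^{2-\alpha}\|w\|^{-2(1-\alpha)}$. Since $\|w\|\le3c\|U\|$, the last claim of Lemma 6 yields $|\psi|\ge\epsilon N^{\sigma(1-\alpha)}$.

Next take $F(U)=U_i^\alpha$ in (13). Now $F(U^i)\ge w_i^\alpha/2$, and the same estimates give $(3c+1)EU_i^\alpha\ge\psi_i/2$. Altogether,
$$EU(H)^\alpha\ge\epsilon N^{-\alpha'},\qquad\alpha'=1-\sigma(1-\alpha)+\frac{\log8}{\log(c/\lambda)} .\tag{14}$$
Note that $\alpha'\to\alpha$ as $c\to\infty$.

*Step 2: this moment is controlled by the event that $w(H)$ is large.* Take $F(U)=U(H)^\alpha$. For $j\in H$, put $y_j=U_j/U(H)$. Since $w_j\ge U(H)-U_j$, concavity gives
$$\frac{F(U^j)}{F(U)}\ge(2-y_j)^\alpha(1-w_j)\ge1+(1-y_j)(2^\alpha-1)-2w_j .$$
For $j\notin H$, the ratio is at least $1-\alpha w_j$. Summing in (13), and using $w(H)\le k$ and $F\le1$,
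$$\epsilon_0\,EF\le E[w(H)F]\le\tfrac12\epsilon_0\,EF+k\,P\big(w(H)>\epsilon_0/2\big).$$
Together with (14), this gives $P(w(H)>\epsilon_0/2)\ge\epsilon N^{-\alpha'}$.

*Step 3: from that event, the clique takes over with probability bounded below.* Start from a probability vector $u$ with $(Au)(H)>\epsilon_0/2$. Some leader $i$ has $(Au)_i\ge\epsilon_0/(2k)$. Let $L=\lceil12k/\epsilon_0\rceil$, and choose a constant $\tau>0$ with $2c\tau\,2^Le^{2c\tau}\le1/2$.

Consider the event that, during $t=\lfloor\tau N\rfloor$ steps, $i$ updates exactly $L$ times and no other leader updates. Its probability tends to $e^{-k\tau}\tau^L/L!>0$. On this event $u_t(H)\ge6$, because coordinates never decrease.

Condition on this event and on the times of the $L$ updates. Each of them at most doubles the mass. Every other step increases the mass, in conditional mean, by a fraction at most $c/(N-k)\le2c/N$. The expected mass added outside $H$ is therefore at most $2c\tau\,2^Le^{2c\tau}\le1/2$. With conditional probability at least $1/2$, we get $u_t(H^c)\le2$, and hence $u_t(H)\ge\frac34|u_t|$.

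By stationarity and Step 2, $P(U(H)\ge3/4)\ge\epsilon N^{-\alpha'}$. Then (2) gives $\mathrm{err}_N\ge\epsilon N^{-\alpha'}$. Taking $\alpha$ close to $\alpha_\kappa$, and then $c$ large, completes the proof. ∎

## References

1. V. Bala and S. Goyal, *Learning from neighbours*, Rev. Econ. Stud. **65**, 595 (1998).
2. B. Golub and M. O. Jackson, *Naïve learning in social networks and the wisdom of crowds*, Am. Econ. J. Microecon. **2**, 112 (2010).
3. P. M. DeMarzo, D. Vayanos and J. Zwiebel, *Persuasion bias, social influence, and unidimensional opinions*, Q. J. Econ. **118**, 909 (2003).
4. G. Livan and M. Marsili, *What do leaders know?*, arXiv:1306.3830.
5. D. Elboim, Y. Peres and R. Peretz, *The asynchronous DeGroot dynamics*, arXiv:2209.05764.
6. M. Feldman, N. Immorlica, B. Lucier and S. M. Weinberg, *Reaching consensus via non-Bayesian asynchronous learning in social networks*, arXiv:1408.5192.
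7. D. Mohan and P. Prałat, *Asynchronous majority dynamics on binomial random graphs*, arXiv:2309.04691.
8. T. Martin, X. Zhang and M. E. J. Newman, *Localization and centrality in networks*, arXiv:1401.5093.
9. I. Seroussi and N. Sochen, *From logistic growth to exponential growth in a population dynamical model*, arXiv:1908.00068.
10. M. Bernard, J.-P. Bouchaud and P. Le Doussal, *A mean-field theory for heterogeneous random growth with redistribution*, arXiv:2503.23189.
11. T. M. Liggett, *Interacting Particle Systems* (Springer, 1985), Chapter IX.
12. Y. Nagahata and N. Yoshida, *Localization for a class of linear systems*, arXiv:0907.4200.
13. H. Kesten, *Random difference equations and renewal theory for products of random matrices*, Acta Math. **131**, 207 (1973).
14. J. Friedman, *A proof of Alon's second eigenvalue conjecture and related problems*, Mem. Amer. Math. Soc. **195**, no. 910 (2008).
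15. G. Birkhoff, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc. **85**, 219 (1957).
16. P. Lévy, *Sur les séries dont les termes sont des variables éventuelles indépendantes*, Studia Math. **3**, 119 (1931).
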